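# A Short Proof that Discount Policy Gradient Stabilizes Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Fu and You (2021) stabilize an unknown linear system by alternating policy gradient (PG) steps with an explicit increase of the discount factor. Their main theorem bounds the number of iterations by $\frac{3\bar J-\underline\sigma(Q)}{\underline\sigma(Q)}\log\frac1{\gamma^0}$. We give a short proof for the same algorithm, with the same constant. It rests on the observation that the expected stage costs form a submultiplicative sequence. This controls the truncation of trajectories, and it shows that a discount update at most triples the cost, so no Lyapunov stability argument is needed. We also prove the convergence of the two-point gradient step directly, where the original proof imports it. Beyond calculus and linear algebra, the only result used is Hoeffding's inequality.

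## 1. Introduction

PG methods converge globally for the Linear Quadratic Regulator (LQR) when they start from a stabilizing controller (Fazel et al., 2018). Discounting is a way to find such a controller without a model. The zero policy has finite cost under a small discount factor, and each improvement of the policy allows a larger factor. Once the factor reaches one, the policy is stabilizing.

This paper concerns the finite-time guarantee of Zhao, Fu and You (2021) for such a method. Their final counting step is brief, but it relies on three facts: the discount update keeps the cost finite, truncated trajectories estimate the cost well, and gradient descent brings the cost back below a threshold. We prove all three from scratch.

### 1.1. Related work

**Discounting methods.** Lamperski (2020) combines an increasing discount factor with policy iteration. Perdomo et al. (2021) give a finite-time guarantee for PG, with a search for the next factor. They show that a relative increase of order $\|P\|^{-4}$, where $P$ is the value matrix, at most doubles the cost. The algorithm studied here, and the plan of bounding each increase from below, are due to Zhao, Fu and You (2021). Their journal paper (2025), as restated by Toso et al. (2025) and Zhang et al. (2026), damps the update by an extra parameter. Zhang et al. extend that version to output feedback, with a bound on the updated cost that is cubic in the old cost.

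**Policy optimization methods.** The cost-difference identity and gradient dominance argument in our appendix come from Fazel et al. (2018). Malik et al. (2020) and Li and Xie (2026) analyze two-point estimates with $\tilde{\mathcal O}(1/\epsilon)$ trajectories. Logarithmic dependence on $1/\epsilon$ is due to Mohammadi et al. (2019, 2021), whose theorem is the one imported by Zhao, Fu and You. We borrow their idea of measuring the estimation error relative to the true gradient. For bounded initial states it reduces to a pointwise inequality, the strong growth condition of Schmidt and Le Roux (2013).

**Decay estimates.** Deriving geometric decay by comparing the remaining cost with the stage cost is standard in predictive control; see Grüne and Rantzer (2008). For the resulting LQR truncation bound, see Li and Xie (2026, Lemma 4.1). The change of coordinates in Lemma 6 is the strong stability argument of Cohen et al. (2018).

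### 1.2. Contribution

The proof is simpler in three ways.

First, one scalar inequality replaces the Lyapunov stability theorem, the matrix condition on the discount factor and the separate truncation analysis. It also bounds the cost at the start of every gradient phase, without damping the update.

Second, the imported convergence theorem is replaced by a direct argument in Appendix A. That argument needs no smoothed objective, sub-exponential estimates or matrix concentration.

Third, two steps of the 2021 proof that need repair cause no extra work here. Its truncation bound is proportional to $(\bar J/\underline\sigma(Q))^\tau$, which grows with $\tau$. Its final count replaces $\log(1+x)$ by the larger number $x$. We obtain the stated constant without approximation.

**Notations.** We write $\rho(\cdot)$ for the spectral radius and $\underline\sigma(\cdot)$ for the least eigenvalue. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product.

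## 2. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=-Kx_t,\qquad x_0\sim\mathcal D,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and unknown $(A,B)$. The assumptions are those of Zhao, Fu and You (2021).

**Assumption 1.** The distribution $\mathcal D$ has mean zero and covariance $I$, and $\|x_0\|\le d$ almost surely.

**Assumption 2.** Some gain $K$ satisfies $\rho(A-BK)<1$.

Fix $Q,R\succ0$ and put $\sigma=\underline\sigma(Q)$. For a gain $K$ and any $\gamma>0$, let
$$F=\sqrt\gamma\,(A-BK),\qquad W=Q+K^\top RK,\qquad s=\underline\sigma(W)\ge\sigma .$$
The discounted cost of a trajectory of length $\tau$ starting at $x$ is
$$V^\tau_\gamma(K,x)=\sum_{t<\tau}\|W^{1/2}F^tx\|^2 .$$
Set $V_\gamma=V_\gamma^\infty$, $J_\gamma(K)=\mathbb E\,V_\gamma(K,x_0)$ and $J^*_\gamma=\inf_KJ_\gamma(K)$. Every term is nondecreasing in $\gamma$, so $J_\gamma^*\le J_1^*<\infty$ for $\gamma\le1$.

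A PG step with the two-point estimate is
$$K^+=K-\eta\hat G,\qquad \hat G=\frac1{2rM}\sum_{j=1}^M\big(V^\tau_\gamma(K+rU_j,x^j)-V^\tau_\gamma(K-rU_j,x^j)\big)U_j. \tag{1}$$
Here $x^j\sim\mathcal D$, and $U_j$ is uniform on the sphere $\|U\|_F=\sqrt{mn}$. All samples are fresh and independent.

> **Algorithm 1** (Zhao, Fu and You, 2021).
> Take $K^0=0$, a factor $\gamma^0\in(0,1)$ with $\sqrt{\gamma^0}\rho(A)<1$, and a threshold $\bar J>J_1^*$. For $i=0,1,\dots$:
>
> 1. Let $\hat J_i$ be the average of $V^\tau_{\gamma^i}(K^i,x_0)$ over $N$ samples of $x_0$.
> 2. With $s_i=\underline\sigma(Q+(K^i)^\top RK^i)$, set $\gamma^{i+1}=\big(1+\frac{s_i}{2\hat J_i-s_i}\big)\gamma^i$.
> 3. If $\gamma^{i+1}\ge1$, return $K^i$.
> 4. Run PG from $K^i$ to obtain $K^{i+1}$ with $J_{\gamma^{i+1}}(K^{i+1})<\bar J$.

The choice of $\gamma^0$ makes $J_{\gamma^0}(0)$ finite. We use step 2 in the equivalent form
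$$1-\frac{\gamma^i}{\gamma^{i+1}}=\frac{s_i}{2\hat J_i}. \tag{2}$$

## 3. Stage costs and the discount factor

In this section we fix $K$ and $\gamma$ with $J:=J_\gamma(K)<\infty$, and bound the cost at a larger discount factor. Since $x_0$ has covariance $I$, the expected stage costs and their tails are
$$c_t=\|W^{1/2}F^t\|_F^2,\qquad T_t=\sum_{k\ge t}c_k,\qquad T_0=J.$$
In particular, $s\le c_0\le J$ and $V_\gamma(K,x)\le J\|x\|^2$.

**Lemma 1.** *We have $\rho(F)<1$, and $T_t\le (J/s)\,c_t$ for every $t\ge0$.*

**Proof.** Since $s\|F^t\|_F^2\le c_t\to0$, we have $\rho(F)<1$. Submultiplicativity of the Frobenius norm gives
$$c_{k+t}\le c_k\|F^t\|_F^2\le c_kc_t/s.$$
Now sum over $k\ge0$. ∎

**Theorem 2.** *Let $\gamma'\ge\gamma$ and $u=1-\gamma/\gamma'$. If $uJ<s$, then*
$$J_{\gamma'}(K)\le\frac{J}{1-uJ/s}.$$

**Proof.** Put $\beta=\gamma'/\gamma$. Since $\beta^k-\beta^{k-1}=u\beta^k$, we have $\beta^t=1+u\sum_{k=1}^t\beta^k$. By Lemma 1, the partial sums $S_\ell=\sum_{t\le\ell}\beta^tc_t$ of $J_{\gamma'}(K)$ satisfy
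$$S_\ell\le J+u\sum_{k=1}^\ell\beta^kT_k\le J+\frac{uJ}{s}S_\ell .$$
Rearrange and let $\ell\to\infty$. ∎

## 4. Main Results

We treat the cost evaluation and the gradient step, and then count the iterations. We use Hoeffding's inequality (1963) in the following form. The average of $N$ i.i.d. variables with values in an interval of length $w$ differs from its mean by more than $z$ with probability at most $2e^{-2Nz^2/w^2}$.

**Lemma 3.** *Let $J=J_\gamma(K)<\infty$ and $\tau\ge3J/\sigma$. With probability at least $1-2e^{-N/(32d^4)}$, the average $\hat J$ of $N$ samples of $V_\gamma^\tau(K,x_0)$ satisfies $|\hat J-J|\le J/4$.*

**Proof.** By Lemma 1, $T_{t+1}=T_t-c_t\le(1-s/J)T_t$. Hence
$$0\le J-\mathbb E\hat J=T_\tau\le e^{-3}J\le J/8.$$
Each sample lies in $[0,d^2J]$. Apply Hoeffding's inequality with $z=J/8$. ∎

The next lemma shows that (1) carries out step 4. Given a cost level $a$, a *problem constant* is a number bounded by a fixed polynomial in $a$, $d$, $m$, $n$, $\|B\|$, $\|Q\|$, $\|R\|$, $1/\sigma$ and $1/\underline\sigma(R)$.

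**Lemma 4.** *There is a problem constant $C$ with the following property. Let $\gamma\le1$, $J_\gamma(K)\le a$ and $0<\epsilon\le a-J_\gamma^*$. Suppose that*
$$0<\eta\le\frac1C,\qquad 0<r\le\frac{\sqrt\epsilon}{C},\qquad \tau\ge C\log\frac{2a}\epsilon,\qquad k\ge\frac C\eta\log\frac{2a}\epsilon. \tag{3}$$
*Then, with probability at least $1-2mnk\,e^{-M/C}$, running $k$ steps of (1) from $K$ gives a policy of cost less than $J_\gamma^*+\epsilon$.*

The proof is in Appendix A. For the main theorem, put
$$L=\frac{3\bar J-\sigma}{\sigma}\log\frac1{\gamma^0},\qquad a=3\max\{\bar J,\,J_{\gamma^0}(0)\},\qquad \epsilon=\bar J-J_1^*.$$

**Theorem 5.** *Let $\delta\in(0,1)$ and $\delta'=\delta/(2L+4)$. Take $\tau\ge a/\sigma$ and $N\ge32d^4\log(2/\delta')$. Let step 4 be performed by either*

- *(a) any procedure that meets its requirement when started at a policy of finite cost; or*
- *(b) $k$ steps of (1), with parameters satisfying (3) and $M\ge C\log(2mnk/\delta')$.*

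*Then, with probability at least $1-\delta$, Algorithm 1 returns a stabilizing controller $K^i$. The number $i$ of completed iterations satisfies $i<L$ if $J_{\gamma^0}(0)\le\bar J$, and $i<L+1$ in all cases.*

**Proof.** Write $J_i=J_{\gamma^i}(K^i)$. Call iteration $i$ *successful* if $|\hat J_i-J_i|\le J_i/4$ and step 4, if reached, meets its requirement.

Suppose that iteration $i$ is reached and all earlier iterations were successful. Then $J_i\le a/3$. By Lemma 3, $|\hat J_i-J_i|\le J_i/4$ except with conditional probability $\delta'$. In that case, (2) shows that $u_i=1-\gamma^i/\gamma^{i+1}$ satisfies
$$\frac25\le\frac{u_iJ_i}{s_i}\le\frac23. \tag{4}$$

*The upper bound in (4) gives safety.* Since $s_i\le J_i$, we have $0<u_i\le2/3$, and Theorem 2 gives
$$J_{\gamma^{i+1}}(K^i)\le3J_i\le a.$$
If $\gamma^{i+1}\ge1$, then $K^i$ is stabilizing by Lemma 1. Otherwise step 4 starts at cost at most $a$. It meets its requirement by hypothesis in case (a). In case (b) it does so except with conditional probability $\delta'$, by Lemma 4 and $J^*_{\gamma^{i+1}}+\epsilon\le\bar J$.

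*The lower bound in (4) gives progress.* For $0<u<1$,
$$-\log(1-u)=\sum_{j\ge1}\frac{u^j}{j}\ge\sum_{j\ge1}\frac{u^j}{2^{j-1}}=\frac1{1/u-1/2}.$$
If $J_i\le\bar J$, then $1/u_i\le5\bar J/(2\sigma)$ and $\sigma\le\bar J$. Therefore
$$\log\frac{\gamma^{i+1}}{\gamma^i}\ge\frac{2\sigma}{5\bar J-\sigma}\ge\frac{\sigma}{3\bar J-\sigma}. \tag{5}$$
The condition $J_i\le\bar J$ can fail only at $i=0$, where we still have $\gamma^1>\gamma^0$.

Iteration $i$ is reached only if $\gamma^i<1$. If all earlier iterations were successful, summing (5) gives $i<L$ when $J_0\le\bar J$, and $i<L+1$ otherwise. Thus a first unsuccessful iteration has at most $L+2$ possible indices. The probability that one occurs is at most $2\delta'(L+2)=\delta$. ∎

Case (a) is the theorem of Zhao, Fu and You (2021), and case (b) includes its implementation by sampled gradients. Their proof also assumes $J_{\gamma^i}(K^i)<\bar J$ at $i=0$. Without that assumption the extra iteration is necessary. Indeed, take $A=B=Q=R=1$, fix $\bar J$ and let $\gamma^0\to1$. Then $L\to0$, although $K^0=0$ is not stabilizing.

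If the final pass, which makes no policy update, is also counted, the bound $i<L$ reads $i+1\le\lceil L\rceil$. This rounding is unavoidable because $L$ can be less than one. Our evaluation tolerance $J/4$, in place of their $J/2$, affects only the unspecified constants in their choices of $N$ and $\tau$.

## 5. Conclusion and future work

The guarantee for discount PG follows from $c_{k+t}\le c_kc_t/s$ and a descent argument with relative gradient error. As in the original analysis, each gradient phase uses $\mathcal O(\log(1/\epsilon))$ steps and simulation time, and its failure bound is proportional to the number of steps.

We have not optimized the dependence of $M$ on the dimension, which Mohammadi et al. (2021) track more finely. Zhao, Fu and You also discuss sub-Gaussian initial states and additive noise. These settings lie outside their main theorem and are not treated here. It would be useful to find an equally short proof of Lemma 4 for them.

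## Appendix A. Convergence of the policy gradient step

We prove Lemma 4. Fix $\gamma\le1$ and drop it from the notation. Let $J(K)\le a$, and put
$$p=mn,\qquad q=1-\frac{\sigma}{4a},\qquad h=\frac{(\sigma/a)^{3/2}}{4+4\|B\|}\le1,\qquad \mu=\frac{\sigma\,\underline\sigma(R)}a .$$
A prime marks a quantity associated with $K'=K+\Delta$. The matrix $P=\sum_t(F^t)^\top WF^t$ satisfies
$$V(K,x)=x^\top Px,\qquad P=W+F^\top PF,\qquad \sigma I\preceq W\preceq P\preceq aI. \tag{6}$$

**Lemma 6.** *There is a problem constant $\Lambda\ge1$ such that the following holds for all $\|x\|\le d$ and $\tau\ge0$. On the ball $\|\Delta\|_F\le h$, the function $V(\cdot,x)-V^\tau(\cdot,x)$ is finite and $C^2$, and its gradient and Hessian have norm at most $\Lambda q^\tau$.*

The case $\tau=0$ bounds the derivatives of $V$, and hence those of $J$.

**Proof.** By (6), $\|P^{1/2}FP^{-1/2}\|\le\sqrt{1-\sigma/a}\le1-\sigma/(2a)$. Replacing $F$ by $F'$ changes this norm by at most $\sqrt{a/\sigma}\,\|B\|h\le\sigma/(4a)$. Hence, on the ball,
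$$\|F'^t\|\le\sqrt{a/\sigma}\;q^t. \tag{7}$$

The $t$-th term of $V(K',x)$ is $x^\top(F'^\top)^tW'F'^tx$, which has $2t+1$ matrix factors. The matrix $W'$ and the derivatives of all the factors are bounded by a problem constant, because $\underline\sigma(R)\|K\|_F^2\le\operatorname{Tr}W\le a$.

By the product rule, a first or second derivative of this term along unit directions is a sum of at most $(2t+1)^2$ products. In each product, at least $2t-2$ copies of $F'$ or $F'^\top$ remain undifferentiated, and they form at most four powers. By (7) and $q\ge3/4$, the derivative is at most a problem constant times $(2t+1)^2q^{2t}$.

Both $\sup_t(2t+1)^2q^t$ and $1/(1-q)$ are problem constants. So this bound is at most $\Lambda(1-q)q^t$ for a suitable $\Lambda$. The series can therefore be differentiated term by term, and summing over $t\ge\tau$ proves the claim. ∎

**Lemma 7.** *Let $G=\nabla J(K)$. For every $\|x\|\le d$,*
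$$\|\nabla V(K,x)\|_F\le\frac{ad^2}{\sigma}\|G\|_F,\qquad\text{and}\qquad \|G\|_F^2\ge4\mu\,(J(K)-J^*).$$

**Proof.** Put $E=RK-\sqrt\gamma B^\top PF$ and $H=R+\gamma B^\top PB$. Expanding $F'=F-\sqrt\gamma B\Delta$ and using (6) gives
$$W'+F'^\top PF'-P=\Delta^\top E+E^\top\Delta+\Delta^\top H\Delta.$$
Suppose that $J(K')<\infty$, so that $y_t=F'^tx\to0$. Evaluate both sides at $y_t$ and sum over $t$. The terms in $P$ telescope, leaving
$$V(K',x)-V(K,x)=\sum_t\big(2\langle Ey_t,\Delta y_t\rangle+\langle H\Delta y_t,\Delta y_t\rangle\big). \tag{8}$$

Let $\Delta\to0$, using (7) to pass to the limit in the sum. This gives
$$\nabla V(K,x)=2E\,\Sigma(x),\qquad \Sigma(x)=\sum_t(F^tx)(F^tx)^\top.$$
Since $\mathbb E\,\Sigma(x_0)\succeq I$, we get $2\|E\|_F\le\|G\|_F$. Also $\|\Sigma(x)\|\le V(K,x)/\sigma\le ad^2/\sigma$. These two bounds prove the first claim.

For the second, $H\succeq R$ and completing the square show that each summand in (8) is at least $-\|Ey_t\|^2/\underline\sigma(R)$. If $J(K')\le a$, then $\mathbb E\sum_t\|y_t\|^2\le a/\sigma$. Hence
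$$J(K)-J(K')\le\frac{\|E\|_F^2}{\mu}\le\frac{\|G\|_F^2}{4\mu}.$$
Let $J(K')$ tend to $J^*$. ∎

**Proof of Lemma 4.** Put $b=p\Lambda(r\sqrt p+q^\tau)$. Since $\epsilon\le a$, for a large enough problem constant $C$ the conditions (3) imply
$$r\sqrt p\le h,\qquad b^2\le\frac{\mu\epsilon}2,\qquad \eta\le\min\Big\{\frac h{2p\Lambda},\frac1\mu\Big\},\qquad ae^{-\eta\mu k}\le\frac\epsilon2 .$$
Consider one step from any $K$ with $J(K)\le a$.

*Estimation error.* By the mean value theorem, $\hat G$ is the average of the matrices $\langle\nabla V^\tau(K+\xi_jU_j,x^j),U_j\rangle U_j$ for some $|\xi_j|\le r$. Let $\bar Z$ be the average of
$$Z_j=\langle\nabla V(K,x^j),U_j\rangle U_j.$$
Lemma 6 gives $\|\hat G\|_F\le2p\Lambda$ and $\|\hat G-\bar Z\|_F\le b$.

The $Z_j$ are i.i.d. with mean $G$, because $U_j$ has identity covariance and is independent of $x^j$. By Lemma 7, $\|Z_j\|_F\le D\|G\|_F$, where $D=pad^2/\sigma$. If $G=0$, then $\bar Z=0$. Otherwise, apply Hoeffding's inequality to each of the $p$ entries, with $w=2D\|G\|_F$ and $z=\|G\|_F/(2\sqrt p)$. Taking $C\ge8pD^2$, in both cases we have
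$$\|\hat G-G\|_F\le\tfrac12\|G\|_F+b \tag{9}$$
with probability at least $1-2pe^{-M/C}$.

*Descent.* The step has length at most $h$, and $\eta\Lambda\le1$. On the event (9), Taylor's theorem and Lemmas 6 and 7 give
$$
\begin{aligned}
J(K^+)-J(K)&\le-\eta\langle G,\hat G\rangle+\tfrac\eta2\|\hat G\|_F^2
=-\tfrac\eta2\|G\|_F^2+\tfrac\eta2\|\hat G-G\|_F^2\\
&\le-\tfrac\eta4\|G\|_F^2+\eta b^2
\le-\eta\mu\big(J(K)-J^*-\tfrac\epsilon2\big).
\end{aligned}
$$
Equivalently,
$$J(K^+)-J^*-\tfrac\epsilon2\le(1-\eta\mu)\big(J(K)-J^*-\tfrac\epsilon2\big).$$
In particular, $J(K^+)\le\max\{J(K),\,J^*+\epsilon/2\}\le a$, so the same argument applies to the next step.

A union bound over the first failing step shows that (9) holds at all $k$ steps with probability at least $1-2pk\,e^{-M/C}$. The final cost is then less than $J^*+\epsilon/2+ae^{-\eta\mu k}\le J^*+\epsilon$. ∎
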